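\documentclass[a4paper]{scrartcl}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\jb}{\langle\xi\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\err}{err}
\setlist[enumerate]{label=\roman*)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Worst-Case Saturation of Convex Regularizers\\ and the Sharp Gain from Weak Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

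\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case accuracy of least squares with a convex regularizer that may be designed freely for the operator, the noise level $\delta$, and the set of images.
We assume that this set is compact and that the inverse operator is $\alpha$-H\"older on it, so that the error $\delta^\alpha$ is attainable.
For every compact operator of infinite rank whose consecutive singular values have bounded ratios, the best convex regularizer has an error of order $\delta^{2\alpha/(2+\alpha)}$ on the least favorable such set.
If the regularizer may cancel a fraction $\rho$ of the curvature of the data term, the order becomes $\min\{\delta^{2\alpha/(2+\alpha)},(\delta/\sqrt\rho)^\alpha\}$.
Any fixed $\rho\in(0,1]$ thus restores the optimal rate with a convex objective.
For polynomially decaying singular values, the convex exponent cannot be improved even if an oracle picks the regularization weight for each image.
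A gap also occurs in tomography on the translates of a single compactly supported image.
There, with weights fixed in advance, a convex regularizer attains a rate $\delta^\mu$ with $\mu<2/3$ only if quadratic smoothing does, while weakly convex regularizers can be polynomially better.
These statements concern bounded noise.
The rate law extends to Gaussian white noise, up to logarithms, for sets with polynomial covering numbers.
\end{abstract}

\section{Introduction}\label{sec:intro}
In computed tomography (CT), deblurring, and many other imaging tasks, an image $x$ has to be recovered from data
\begin{equation}
y=Hx+n,\qquad \|n\|\le\delta .
\end{equation}
Here, $H\colon\cX\to\cY$ is a linear operator between real Hilbert spaces, normalized so that $\|H\|\le1$.
Variational methods return
\begin{equation}\label{eq:var}
\hat x\in\argmin_{z\in\cX}\ \cJ(z),\qquad \cJ(z)=\tfrac12\|Hz-y\|^2+R(z).
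\end{equation}
A convex regularizer $R$ makes global minimization possible, and such regularizers can be learned from data \cite{Mukherjee,CRR}.
Goujon, Neumayer, and Unser \cite{GNU} improved on them by learning a \emph{weakly} convex $R$.
They report gains of about $0.6$--$0.7$\,dB in denoising and $1.2$--$1.4$\,dB in CT and magnetic-resonance imaging.
They conjecture that the benefit in denoising comes from giving up the non-expansiveness that convexity imposes.
Convex models also trail in the later benchmark \cite{Hertrich}.

Experiments of this kind compare particular architectures.
They leave open whether a better convex regularizer would close the gap, and how much non-convexity is needed otherwise.
We answer both questions at the level of worst-case convergence rates.

\subsection{The Convex Non-Convex Framework}
In a convex non-convex (CNC) model, $R$ may be non-convex as long as $\cJ$ is convex \cite{Lanza}.
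For denoising, this amounts to the $1$-weak convexity enforced in \cite{GNU}.
For ill-posed problems, there are two approaches.

\paragraph{Operator-Dependent Design}
One can confine the concavity of $R$ to a fraction of the curvature of the data term, as in the generalized minimax-concave penalty \cite{Selesnick}.
Operator-dependent penalties are expressive: under Gaussian noise, posterior means admit such a variational representation \cite{GribonvalMachart}.

\paragraph{Convergence to Critical Points}
One can instead keep a generic weakly convex $R$ and accept a critical point of $\cJ$.
This is done in \cite{GNU}, and a regularization theory for such points is developed in \cite{Shumaylov}.

\subsection{Rates and Saturation}
Quadratic Tikhonov regularization \emph{saturates}.
Outside trivial cases, its worst-case error is never $o(\delta^{2/3})$, and never $o(\delta^{1/2})$ under the discrepancy principle \cite{Groetsch,EHN}.
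Converse theorems identify the images on which a given rate occurs \cite{Neubauer,HohageWeidling}, and related results exist for a given convex penalty \cite{Miller}.
In these works the penalty is fixed, and changing it can remove the saturation.
For instance, $\ell_1$ regularization attains $O(\delta)$ on sparse vectors under suitable conditions \cite{GHS}.

We optimize over \emph{all} convex penalties.
The benchmark is a conditional stability estimate $\|x-x'\|\le C\|H(x-x')\|^\alpha$ on the set of images.
This is a standard assumption \cite{ChengYamamoto}, which is known to hold for a range of low-dimensional image manifolds \cite{Alberti}.
Least squares over the set then has error $O(\delta^\alpha)$, but the set need not be convex.

\subsection{Other Limits of Convex Regularization}
For random designs, convex penalties that are separable or suitably symmetric can fall short of the Bayes error \cite{Celentano,Tan}.
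Combinations of standard norms can require too many measurements for simultaneously structured signals \cite{Oymak}.
Optimal convex regularizers with respect to geometric criteria are studied in \cite{Traonmilin,Leong}.
We are not aware of earlier work that determines the rate of \eqref{eq:var} over all convex regularizers, or its dependence on the weak-convexity modulus.

\subsection{Outline and Main Contributions}
Section~\ref{sec:prelim} fixes the setting. The results are as follows.
\begin{itemize}
\item \textbf{Design:} For every compact set with stability exponent $\alpha\in(0,1]$, Section~\ref{sec:design} constructs a regularizer that cancels at most a fraction $\rho$ of the curvature of the data term. Its error is at most of order
\begin{equation}\label{eq:law}
E_\alpha(\delta,\rho)=\min\bigl\{\delta^{2\alpha/(2+\alpha)},\ (\delta/\sqrt\rho)^{\alpha}\bigr\}.
\end{equation}
The regularizer depends on $H$ and on the set.
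\item \textbf{Saturation:} For compact operators of infinite rank with bounded ratios of consecutive singular values, one such set makes \eqref{eq:law} sharp for all $\rho\in[0,1]$ and all small $\delta$ (Theorem~\ref{thm:main}).
On this set, the best convex rate under the discrepancy principle, in its constrained form, is $\delta^{\alpha/2}$ (Theorem~\ref{thm:morozov}).
At $\alpha=1$, the two classical exponents $2/3$ and $1/2$ are therefore worst-case limits of convex regularization as a whole.
For polynomially decaying singular values, no rule for choosing the weight improves the worst-case exponent $2\alpha/(2+\alpha)$ (Theorem~\ref{thm:oracle}).
\item \textbf{Tomography and deblurring:} Section~\ref{sec:ct} treats the translates of one compactly supported image, shift-invariant smoothing of order $a\in(0,1)$, and weights fixed in advance.
Below an explicit exponent, which is $2/3$ for CT, convex regularizers attain no rate that quadratic smoothing misses (Theorem~\ref{thm:converse}).
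For images of exact smoothness $s\in(1-a,2-a)$, we find the rate for every $\rho$, up to logarithms in two borderline cases.
Convexity costs a power of $\delta$ throughout this range (Theorem~\ref{thm:translates}).
\item \textbf{Gaussian noise:} Section~\ref{sec:gauss} extends \eqref{eq:law} to white noise, up to logarithms, for sets with polynomial covering numbers and reconstructions in spaces of any finite dimension.
\end{itemize}

\section{Weakly Convex Regularizers and Stable Models}\label{sec:prelim}
A regularizer is a proper function $R\colon\cX\to\R\cup\{+\infty\}$.
The constants in $\lesssim$ and $\asymp$ may depend on $H$, the set of images, and fixed parameters such as $\alpha$.
They never depend on the noise level, $\rho$, or $R$.
We read $1/0$ as $+\infty$.

\begin{definition}
For $\rho\in[0,1]$, a regularizer $R$ is
\begin{enumerate}
\item \emph{$\rho$-weakly convex} if $R+\frac\rho2\|\cdot\|^2$ is convex;
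\item \emph{$\rho$-CNC} if $R+\frac\rho2\|H\cdot\|^2$ is convex.
\end{enumerate}
In case i), $\hat x$ is a \emph{critical point} of $\cJ$ if $H^*(y-H\hat x)+\rho\hat x\in\partial(R+\frac\rho2\|\cdot\|^2)(\hat x)$.
\end{definition}
A $\rho$-CNC regularizer is $\rho$-weakly convex and makes $\cJ$ convex.
Both classes grow with $\rho$, and both consist of the convex regularizers when $\rho=0$.

\begin{proposition}\label{pr:mono}
Let $R$ be $\rho$-CNC, let $\hat x,\hat x'$ solve \eqref{eq:var} for the data $y,y'$, and put $v=\hat x-\hat x'$. Then
\begin{equation}\label{eq:mono}
\ip{y-y'-Hv}{Hv}\ge-\rho\|Hv\|^2 .
\end{equation}
For a $\rho$-weakly convex $R$ and critical points $\hat x,\hat x'$, the same holds with right-hand side $-\rho\|v\|^2$.
\end{proposition}
\begin{proof}
Optimality gives $H^*(y-(1-\rho)H\hat x)\in\partial(R+\frac\rho2\|H\cdot\|^2)(\hat x)$.
Both claims now follow from the monotonicity of the convex subdifferential.
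\end{proof}

Non-convexity can always be exchanged for shrinkage.
\begin{lemma}\label{lm:scale}
For each $\gamma$-CNC regularizer $R$ with $\gamma<1$, there is a convex regularizer whose reconstructions are $(1-\gamma)$ times those of $R$, for every $y$.
\end{lemma}
\begin{proof}
Put $F=R+\frac\gamma2\|H\cdot\|^2$ and $\tilde R=(1-\gamma)F(\cdot/(1-\gamma))$.
With the constant $\frac12\|y\|^2$ removed, the objective of $\tilde R$ at $(1-\gamma)z$ is
$(1-\gamma)\bigl(\frac{1-\gamma}2\|Hz\|^2-\ip{y}{Hz}+F(z)\bigr)$.
This is $(1-\gamma)$ times the objective of $R$ at $z$.
\end{proof}

\begin{definition}
A \emph{model} is a nonempty compact set $S\subset\cX$, and its radius is $M=\max_{x\in S}\|x\|$.
Let $\omega$ be concave and nondecreasing with $\omega(0)=0$.
The model is \emph{$\omega$-stable} if
\[
\|x-x'\|\le\omega(\|H(x-x')\|)\qquad\text{for all }x,x'\in S.
\]
It is \emph{$\alpha$-stable}, for $\alpha\in(0,1]$, if this holds with $\omega(t)=Ct^\alpha$ for some $C$.
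\end{definition}
Let $\err(R,\delta)$ be the supremum of $\|\hat x-x\|$ over $x\in S$, over $y$ with $\|y-Hx\|\le\delta$, and over solutions $\hat x$ of \eqref{eq:var}.
We set it to $+\infty$ if some such $y$ has no solution.
The quantity of interest is
\begin{equation}
\cE_\rho(\delta)=\inf\{\err(R,\delta): R\text{ is $\rho$-CNC}\}.
\end{equation}
Since $R$ may depend on $H$, $S$, and $\delta$, a lower bound on $\cE_\rho$ applies to every architecture, every training procedure, and every weight tuned on a validation set.

\section{Design of a Rate-Optimal Regularizer}\label{sec:design}
\subsection{Regularizer Architecture}
For a probability measure $\nu$ on $S$, we denote its mean by $\bar\nu$ and put $V(\nu)=\int\|H(x'-\bar\nu)\|^2\,\mathrm d\nu(x')$.
For $\gamma\in(0,1]$, let
\begin{equation}
Q(z)=\min_{\nu:\,\bar\nu=z}\int\|Hx'\|^2\,\mathrm d\nu(x'),\qquad
R_\gamma(z)=\frac\gamma2\bigl(Q(z)-\|Hz\|^2\bigr)=\frac\gamma2\min_{\nu:\,\bar\nu=z}V(\nu).
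\end{equation}
Both functions are $+\infty$ outside the closed convex hull of $S$.
The integral and the mean are linear in $\nu$, so that $Q$ is convex and $R_\gamma$ is $\gamma$-CNC.
Since $S$ is compact, all minima over $\nu$ in this section are attained.

The solutions of \eqref{eq:var} with $R=R_\gamma$ are the means of the minimizers of
\begin{equation}\label{eq:Phi}
\begin{aligned}
\Phi_y(\nu)&=\frac12\|H\bar\nu-y\|^2+\frac\gamma2V(\nu)\\
&=\frac{1-\gamma}2\|H\bar\nu-y\|^2+\frac\gamma2\int\|Hx'-y\|^2\,\mathrm d\nu(x').
\end{aligned}
\end{equation}
This functional is known in statistics as $Q$-aggregation \cite{DRZ}.
The regularizer $R_\gamma$ is also a quadratic envelope \cite{Carlsson} of the indicator of $S$, taken in the seminorm $\|H\cdot\|$.

\subsection{Error Bounds}
Besides \eqref{eq:var}, we consider the discrepancy principle in its constrained form,
\begin{equation}\label{eq:morozov}
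\hat x\in\argmin\{R(z):\|Hz-y\|\le\tau\delta\},\qquad\tau\ge1\text{ fixed}.
\end{equation}

\begin{proposition}\label{pr:upper}
Let $S$ be an $\omega$-stable model of radius $M$, and let $\delta>0$. Then,
\begin{enumerate}
\item $\err(R_\gamma,\delta)\le\omega(2\delta/\sqrt\gamma)$ for $\gamma\in(0,1]$;
\item $\cE_0(\delta)\le\err(R_\gamma,\delta)+\gamma M$ for $\gamma\in(0,1)$;
\item the method \eqref{eq:morozov} with $R=Q$ has error at most $\omega\bigl(\sqrt{2(1+\tau)M\delta}\bigr)$.
\end{enumerate}
In particular, $\cE_\rho(\delta)\lesssim E_\alpha(\delta,\rho)$ for every $\alpha$-stable model and $\delta<1$.
\end{proposition}
\begin{proof}
For any $\nu$ and any $x\in S$, stability and Jensen's inequality give
\begin{equation}\label{eq:jensen}
\|\bar\nu-x\|\le\omega\Bigl(\Bigl(\int\|H(x'-x)\|^2\,\mathrm d\nu(x')\Bigr)^{1/2}\Bigr).
\end{equation}
For i), let $\nu$ minimize $\Phi_y$.
Comparison with the Dirac measure at $x$ yields $\Phi_y(\nu)\le\delta^2/2$.
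Hence $\int\|Hx'-y\|^2\,\mathrm d\nu\le\delta^2/\gamma$, and the argument of $\omega$ in \eqref{eq:jensen} is at most $\delta/\sqrt\gamma+\delta$.

Claim ii) follows from Lemma~\ref{lm:scale} and $\|(1-\gamma)\hat x-x\|\le\|\hat x-x\|+\gamma M$.

For iii), the point $x$ is feasible and $Q(x)\le\|Hx\|^2$.
Every solution is thus of the form $\bar\nu$ with $\int\|Hx'\|^2\,\mathrm d\nu\le\|Hx\|^2$, so that
\[
\int\|H(x'-x)\|^2\,\mathrm d\nu\le2\ip{H(x-\bar\nu)}{Hx}\le2(1+\tau)M\delta .
\]
The last claim follows from i) with $\gamma=\rho$, if $\rho>0$, and from ii) with $\gamma=\delta^{2\alpha/(2+\alpha)}$.
\end{proof}
Note that $R_\gamma$ does not depend on $\delta$.
A single weakly convex regularizer, such as $R_{1/2}$, attains the rate $\delta^\alpha$ at all noise levels.

\section{Saturation of Convex Regularizers}\label{sec:sat}
The obstruction is geometric.
Noise can smooth out the fine oscillations of a curve of measurements, which makes that curve shorter.
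For convex $R$, the map $y\mapsto H\hat x$ is non-expansive by \eqref{eq:mono}.
To restore the oscillations, it must therefore shrink the curve at a coarse scale.
Either the details or the coarse shape will be wrong.

\subsection{An Inequality Along Chains of Images}
We index sequences by $\Z$ or by a finite cyclic group and write $Dz_k=z_{k+1}-z_k$.
Given finitely supported weights $c_k\ge0$, we put $Lz_k=c_kDz_k-c_{k-1}Dz_{k-1}$.
Summation by parts reads $\sum_kc_k\ip{Dz_k}{Dz'_k}=-\sum_k\ip{Lz_k}{z'_k}$.

\begin{lemma}\label{lm:chain}
Let $R$ be $\rho$-CNC with $\rho\le1/2$.
Let $\hat x_k=x_k+e_k$ solve \eqref{eq:var} for the data $y_k=Hx_k+n_k$. Then
\begin{equation}\label{eq:chain}
-\sum_kc_k\ip{Dn_k}{HDx_k}\le\sum_k\|e_k\|\,\|H^*(HLx_k-Ln_k)\|+2\rho\sum_kc_k\|HDx_k\|^2 .
\end{equation}
For a $\rho$-weakly convex $R$ with $\rho\le1$ and critical points $\hat x_k$, the same holds with last term $\rho\sum_kc_k\|D\hat x_k\|^2$.
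\end{lemma}
\begin{proof}
Inequality \eqref{eq:mono} for the indices $k+1$ and $k$ expands to
\[
0\le\ip{Dn_k}{HDx_k}+\ip{Dn_k-HDx_k}{HDe_k}-\|HDe_k\|^2+\rho\|HDx_k+HDe_k\|^2 .
\]
Since $\rho\le1/2$, the last two terms sum to at most $2\rho\|HDx_k\|^2$.
For critical points, the corresponding two terms sum to at most $\rho\|D\hat x_k\|^2$.
Multiply by $c_k$ and sum over $k$.
By summation by parts, the second term becomes $\sum_k\ip{H^*(HLx_k-Ln_k)}{e_k}$.
\end{proof}

\subsection{Weights Chosen in Advance}
For the rest of Section~\ref{sec:sat}, $H$ is compact and has infinite rank.
Its nonzero singular values are $\kappa_1\ge\kappa_2\ge\cdots$, and $(v_j)$ is an orthonormal system with $H^*Hv_j=\kappa_j^2v_j$.

\begin{lemma}\label{lm:graph}
Let $P$ be the orthogonal projection onto the span of $v_1,\dots,v_k$.
Let $T\subset\cX$ be nonempty and bounded, with $\|x-Px\|\lesssim\|P(x-x')\|^\alpha$ for all distinct $x,x'\in T$.
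Then the closure of $T$ is an $\alpha$-stable model, and it is covered by $O(\varepsilon^{-k/\alpha})$ balls of radius $\varepsilon\le1$.
\end{lemma}
\begin{proof}
The triangle inequality and boundedness give $\|x-x'\|\lesssim\|P(x-x')\|^\alpha$.
As $PT$ is a bounded subset of a $k$-dimensional space, the covering bound and compactness follow.
Stability follows from $\|H(x-x')\|\ge\kappa_k\|P(x-x')\|$.
\end{proof}

\begin{theorem}\label{thm:main}
Assume that $\inf_j\kappa_{j+1}/\kappa_j>0$, and let $\alpha\in(0,1]$.
There is an $\alpha$-stable model $S$ such that, for all small $\delta$ and all $\rho\in[0,1]$,
\begin{equation}
\cE_\rho(\delta)\asymp\min\bigl\{\delta^{2\alpha/(2+\alpha)},\ (\delta/\sqrt\rho)^{\alpha}\bigr\}.
\end{equation}
If $\alpha=1$, the lower bound also holds for the worst-case error of every $\rho$-weakly convex regularizer, whichever critical point is returned.
\end{theorem}
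\begin{proof}
The upper bound is Proposition~\ref{pr:upper}. The lower bound takes four steps.

\emph{Step 1: The model.}
For $l\ge1$, let $j(l)$ be the least $j\ge4$ with $\kappa_j\le2^{-l}$.
By assumption, $\kappa_{j(l)}\ge c_H2^{-l}$ for some $c_H>0$.
List the pairs $(i,l)$ with $i\ge1$ and $1\le l\le3i$ in lexicographic order, and let $m\le3i^2$ be the rank of $(i,l)$.
To this pair we attach
\[
\ell=2^{-i},\qquad A=\ell^\alpha,\qquad v=v_{j(l)},\qquad\kappa=\kappa_{j(l)},
\]
and the \emph{ring} of $2/\ell$ points
\begin{equation}\label{eq:ring}
x_k=r_k+(-1)^kAv,\qquad r_k=\cos(\pi k\ell)\,v_1+\sin(\pi k\ell)\,v_2+m^{-1}v_3 .
\end{equation}
With cyclic indices and weights $c_k=1$, we have $\|Dr_k\|\le\pi\ell$, $\|Lr_k\|\le\pi^2\ell^2$, and $Hr_k\perp Hv$.

Let $P$ project onto the span of $v_1,v_2,v_3$.
If $x$ lies on this ring and $x'\ne x$ lies on any ring, then $\|P(x-x')\|\ge\min\{2\ell,1/(m(m+1))\}\gtrsim\ell$.
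By Lemma~\ref{lm:graph}, the closure $S$ of the union of all rings is an $\alpha$-stable model.

\emph{Step 2: A bound for every method.}
Take the ring $(i,i)$ with $\delta/12<\ell\le\delta/6$.
Then $\|H(x_1-x_0)\|\le\pi\ell+2\kappa A\le\delta$ and $\|x_1-x_0\|\ge2A$.
The datum $Hx_0$ is admissible for both images, so that the average of the two errors is at least $A\gtrsim\delta^\alpha$.
This settles the case $\rho>1/2$, and we assume $\rho\le1/2$ from now on.

\emph{Step 3: The error on one ring.}
Suppose that a ring satisfies
\begin{equation}\label{eq:ringcond}
10(\rho+A)\ell^2\le\kappa^2A^2\le\delta^2/4 .
\end{equation}
The noise $n_k=-2(-1)^kAHv$ is then admissible, and
\begin{gather*}
-\ip{Dn_k}{HDx_k}=8\kappa^2A^2,\qquad
\|HDx_k\|^2\le\pi^2\ell^2+4\kappa^2A^2,\\
\|H^*(HLx_k-Ln_k)\|\le\pi^2\ell^2+12\kappa^2A\le13\kappa^2A .
\end{gather*}
Let $\bar e$ be the average of $\|e_k\|$ over the ring.
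Lemma~\ref{lm:chain} gives $8\kappa^2A^2\le13\kappa^2A\,\bar e+6\kappa^2A^2$, that is,
\begin{equation}\label{eq:ringbound}
\bar e\ge2A/13 .
\end{equation}
For critical points and $\alpha=1$, we have $A=\ell$.
Either some error exceeds $A$, or $\|D\hat x_k\|\le(\pi+4)\ell\le8\ell$ for all $k$.
In the latter case, $\rho\|D\hat x_k\|^2\le6.4\,\kappa^2A^2$, and Lemma~\ref{lm:chain} gives $\bar e\ge A/9$.

\emph{Step 4: Choice of the ring.}
Suppose that $\ell=2^{-i}$ satisfies $\ell^3\le\delta/2<A$.
The least $l$ with $2^{-l}A\le\delta/2$ then lies in $[1,3i]$, and the ring $(i,l)$ satisfies
\begin{equation}\label{eq:select}
c_H\delta/4\le\kappa A\le\delta/2 .
\end{equation}
Write $E=E_\alpha(\delta,\rho)$ and choose a dyadic $\ell\in(cE^{1/\alpha}/2,\,cE^{1/\alpha}]$, where $c\in(0,1/2]$ is a small constant.
Then $A\asymp E$ and $\ell^3\le\delta/2$.
The two terms in \eqref{eq:law} give $A\ell^2\le c^2\delta^2$ and $\rho\ell^2\le c^2\delta^2$.
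If $A\le\delta/2$, then $E\lesssim\delta^\alpha$ and Step~2 suffices.
Otherwise, \eqref{eq:select} implies \eqref{eq:ringcond} once $20c^2\le c_H^2/16$, and Step~3 completes the proof.
\end{proof}

\begin{remark}
For $\alpha=1$, the linear rate requires a modulus that stays away from zero as $\delta\to0$.
On this model, it cannot be attained by a fixed weakly convex regularizer multiplied by a weight $\lambda(\delta)\to0$.
This supports the design in \cite[Section~3.2]{GNU}, where the profiles change with the noise level and the bound on the modulus does not.
\end{remark}

\begin{remark}\label{rk:nonexp}
Non-expansiveness alone already causes the saturation.
Suppose that a method satisfies $\|H(\hat x-\hat x')\|\le\|y-y'\|$.
Take a ring that satisfies \eqref{eq:ringcond} with $\rho=0$, and the admissible data $y_k=Hr_k$. Then
\[
\|HDx_k\|^2+2\ip{HDx_k}{HDe_k}\le\|HD\hat x_k\|^2\le\|HDr_k\|^2=\|HDx_k\|^2-4\kappa^2A^2 .
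\]
Summation by parts gives $4\kappa^2A^2\le2\bar e(\pi^2\ell^2+4\kappa^2A)$, so that $\bar e\ge2A/5$.
By Step~4, the worst-case error on $S$ is $\gtrsim\delta^{2\alpha/(2+\alpha)}$.

This covers plug-and-play fixed points $\hat x=\mathsf N(\hat x-\eta H^*(H\hat x-y))$ with a non-expansive denoiser $\mathsf N$ and $0<\eta\le1$.
Indeed, put $z=\hat x-\hat x'$ and $q=y-y'-Hz$.
From $\|z\|\le\|z+\eta H^*q\|$, we get $0\le2\ip{Hz}{q}+\|q\|^2=\|y-y'\|^2-\|Hz\|^2$.
\end{remark}

\subsection{Weights Chosen from the Data}
When the weight of $R$ varies with $y$, Proposition~\ref{pr:mono} no longer applies.
We then compare reconstructions through the sublevel sets of $R$.

\begin{theorem}\label{thm:morozov}
Let $H$ and $S$ be as in Theorem~\ref{thm:main}.
For small $\delta$, the infimum over convex $R$ of the worst-case error of the solutions of \eqref{eq:morozov} is $\asymp\delta^{\alpha/2}$.
\end{theorem}
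\begin{proof}
The upper bound is Proposition~\ref{pr:upper}.
For the lower bound, choose a dyadic $\ell\in(c\sqrt\delta/2,c\sqrt\delta]$ and the ring of \eqref{eq:select}.
For a small constant $c$, we have $2\pi^2\tau\delta\ell^2\le\kappa^2A^2$.
Suppose that all solutions for the data $y_k=Hr_k$ have error less than $A/2$.
Pick solutions $\hat x_k$, and let $k$ maximize $R(\hat x_k)$. Put
\[
z=\tfrac14(\hat x_{k-1}+2\hat x_k+\hat x_{k+1}),\qquad q_j=y_j-H\hat x_j,\qquad\bar q=\tfrac12(q_{k-1}+q_{k+1}).
\]
The component of $q_j$ along the unit vector $Hv/\kappa$ is $-\kappa\ip{\hat x_j}{v}$.
It follows that $\|q_k-\bar q\|\ge\kappa A$.
The parallelogram law now gives
\[
\|y_k-Hz\|\le\tfrac12\|q_k+\bar q\|+\tfrac14\|Ly_k\|\le\tau\delta-\frac{\kappa^2A^2}{8\tau\delta}+\frac{\pi^2\ell^2}4\le\tau\delta .
\]
Since $R(z)\le R(\hat x_k)$, the point $z$ is also a solution for $y_k$.
However, $|\ip zv|<A/2$, so that $\|z-x_k\|>A/2$. This is a contradiction.
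\end{proof}

The next result allows any choice of the weight, even one that uses the true image.
It needs only the convexity of the sublevel sets.

\begin{theorem}\label{thm:oracle}
Assume that $\kappa_j\asymp j^{-p}$ for some $p>0$.
For every $\alpha\in(0,1]$ and $\varepsilon>0$, there is an $\alpha$-stable model $S$ with the following property.
For all small $\delta$ and every regularizer $R$ with convex sublevel sets, there are $x\in S$ and $y$ with $\|y-Hx\|\le\delta$ such that
\[
\|\hat x-x\|\gtrsim\delta^{2\alpha/(2+\alpha)+\varepsilon}
\]
for every $\lambda>0$ and every minimizer $\hat x$ of $\frac12\|H\cdot-\,y\|^2+\lambda R$.
\end{theorem}
\begin{proof}
We may assume that $\mu=2\alpha/(2+\alpha)+\varepsilon<1$. Fix an integer $k>2/\varepsilon$.

\emph{Step 1: The model.}
For large $i$, put $\ell=2^{-i}$, $A=\ell^\alpha$, $\delta_i=A^{1/\mu}$, and $\Gamma=\ell\Z^k\cap[0,1)^k$.
Let $J$ be the least index with $\kappa_J\le\delta_i/A$, and let $W$ be the span of $v_J,\dots,v_{2J-1}$.
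The singular values on $W$ are $\asymp\delta_i/A$.
Since $J$ grows exponentially in $i$, we have $J\ge ik$ and $J>k+1$ for large $i$.
By a volume argument, the unit ball of $W$ contains $2^J\ge|\Gamma|$ points with mutual distances at least $1/2$.
Assign distinct such points $f_\theta$ to the $\theta\in\Gamma$ and put
\[
x_\theta=r_\theta+Af_\theta,\qquad r_\theta=\sum_{j=1}^k\theta_jv_j+i^{-1}v_{k+1}.
\]
The vector $r_\theta$ is at distance $\gtrsim\ell$ from all other such vectors, at any level.
By Lemma~\ref{lm:graph}, the closure $S$ of the set of all $x_\theta$, over all large $i$, is an $\alpha$-stable model.

\emph{Step 2: Accurate reconstructions order many grid points.}
The ratio $\delta_i/\delta_{i+1}$ is constant, so it suffices to treat $\delta=\delta_i$.
The data $y_\theta=Hr_\theta$ are admissible for $x_\theta$.
Suppose that each $\theta$ has a weight and a minimizer $\hat x_\theta$ with $\|\hat x_\theta-x_\theta\|\le A/8$.
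For large $i$, the residuals $q_\theta=y_\theta-H\hat x_\theta$ satisfy $\|q_\theta\|\le\delta+A/8\le A$.
For $\theta\ne\theta'$, the projection of $\hat x_\theta-\hat x_{\theta'}$ onto $W$ has norm at least $A/4$.
Projecting the residuals onto $HW$ gives $\|q_\theta-q_{\theta'}\|\ge c_1\delta$ for a constant $c_1>0$.

By the pigeonhole principle, there is a subset $\Gamma'\subset\Gamma$ with
\begin{equation}\label{eq:many}
|\Gamma'|\gtrsim\ell^{-k}\delta^2/A^2
\end{equation}
on which $\|q_\theta\|^2$ varies by at most $c_1^2\delta^2/2$.
Order $\Gamma'$ so that $R(\hat x_\theta)$ is nondecreasing.
Whatever its weight, $\hat x_\theta$ minimizes $\|H\cdot-\,y_\theta\|$ on the convex set $\{R\le R(\hat x_\theta)\}$.
For every $\theta'$ that precedes $\theta$, it follows that
\[
0\ge\ip{q_\theta}{H(\hat x_{\theta'}-\hat x_\theta)}
=\ip{q_\theta}{y_{\theta'}-y_\theta}+\tfrac12\bigl(\|q_\theta\|^2-\|q_{\theta'}\|^2+\|q_\theta-q_{\theta'}\|^2\bigr).
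\]
Hence $\ip{H^*q_\theta}{r_\theta-r_{\theta'}}\ge c_1^2\delta^2/4$.
Since $\|H^*q_\theta\|\le A$, there is a unit vector $\zeta_\theta\in\R^k$ with
\begin{equation}\label{eq:sep}
\ip{\zeta_\theta}{\theta-\theta'}\ge\eta:=\frac{c_1^2\delta^2}{4A}\qquad\text{for all $\theta'$ that precede $\theta$}.
\end{equation}

\emph{Step 3: Counting.}
We use a volume count of caps, as is classical in the approximation of convex bodies.
Let $B(\theta)$ be the closed unit ball of $\R^k$ around $\theta$.
By \eqref{eq:sep}, the cap $\{t\in B(\theta):\ip{\zeta_\theta}{t-\theta}>1-\eta\}$ misses all preceding balls $B(\theta')$.
These caps are thus disjoint.
They lie in $[-1,2]^k$ and have volume $\gtrsim\eta^{(k+1)/2}$, so that $|\Gamma'|\lesssim(A/\delta^2)^{(k+1)/2}$.
Together with \eqref{eq:many}, this gives
\[
\Bigl(\frac{\delta^2}{A\ell^2}\Bigr)^{k/2}\lesssim\frac{A^{5/2}}{\delta^3}\le\delta^{-3}.
\]
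On the other hand, $A\ell^2=\delta^{\mu(2+\alpha)/\alpha}\le\delta^{2+3\varepsilon}$, and the left-hand side is at least $\delta^{-3\varepsilon k/2}$.
As $\varepsilon k>2$, this is impossible for small $\delta$.
Some $\theta$ therefore has error above $A/8=\delta^\mu/8$ for all weights and all minimizers.
\end{proof}

\section{Application to Tomography and Deblurring}\label{sec:ct}
The models of Section~\ref{sec:sat} are built from singular vectors.
We now show that the translates of a single image already produce a gap.
The lower bounds extend to every model that contains these translates.

\subsection{Operators and Images}
Let $\Omega\subset\R^d$ be open and bounded, and let $\cX=L^2(\Omega)$, with functions extended by zero.
We write $\cF$ for the unitary Fourier transform, $\jb=(1+|\xi|^2)^{1/2}$, and $\|x\|_{(t)}=\|\jb^t\cF x\|_{L^2}$.

\begin{definition}
The operator $H$ has \emph{order} $a\in(0,1)$ if there is a function $m$ with $|m(\xi)|\lesssim\jb^{-2a}$ such that, for all $x,x'\in\cX$,
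\[
\ip{Hx}{Hx'}=\int m\,\cF x\,\overline{\cF x'}\,\mathrm d\xi\qquad\text{and}\qquad\|Hx\|\gtrsim\|x\|_{(-a)} .
\]
\end{definition}
For such operators, $\|Hx\|\asymp\|x\|_{(-a)}$ and $\|H^*Hx\|\lesssim\|x\|_{(-2a)}$.
Moreover, $\|Hx\|$ is invariant under translations that keep the support in $\Omega$.

\paragraph{Deblurring}
A convolution $L^2(\Omega)\to L^2(\R^d)$ has order $a$ if its frequency response has modulus $\asymp\jb^{-a}$.

\paragraph{CT}
The planar Radon transform, scaled so that $\|H\|\le1$, has order $1/2$.
Indeed, $\|Hx\|^2$ is a multiple of $\int|\xi|^{-1}|\cF x|^2\,\mathrm d\xi$, and $H^*H$ is convolution with a multiple of $|t|^{-1}$ \cite{Natterer}.
Multiplying this kernel by a smooth cutoff that equals $1$ on $\Omega-\Omega$ gives a function $m$ with $|m|\lesssim\jb^{-1}$.

\paragraph{Translates}
Fix a nonzero $u\in L^2(\R^d)$ and a cube $\Theta=[-h,h]^d$ with $h>0$.
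Assume that the translates $u_\theta=u(\cdot-\theta)$, $\theta\in\Theta$, are supported in a common compact subset of $\Omega$.
Our model is $S=\{u_\theta:\theta\in\Theta\}$.

Let $t_j$ be the $L^2$ norm of $\cF u$ on $\{2^j\le|\xi|<2^{j+1}\}$ for $j\ge1$, and on $\{|\xi|<2\}$ for $j=0$.
Put $T_\beta=\sup_j2^{\beta j}t_j$.
For $\beta>0$, the condition $T_\beta<\infty$ says that $u$ lies in the Besov space $B^\beta_{2,\infty}$.
For $0<w\le1/2$ and $\beta,b\ge0$, summation over the dyadic shells gives
\begin{equation}\label{eq:B}
N_{k,b}(w):=\bigl\|\min(1,w\jb)^k\jb^{-b}\cF u\bigr\|_{L^2}\lesssim T_\beta\,w^{\min(k,\beta+b)}\qquad\text{if }0<\beta+b\ne k .
\end{equation}
The constant is uniform for $\beta+b$ in compact subsets of $(0,k)$.
If $\beta+b=k$, an additional factor $\sqrt{\log(1/w)}$ appears.

Let $D_{w,i}u$ be the difference between the translate of $u$ by $w$ along the $i$th axis and $u$ itself.
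For small $w$, put $G(w)=\max_i\|HD_{w,i}^3u\|$.
For fixed $C_0>1$, we have $\sum_i|e^{\mathrm iw\xi_i}-1|^6\gtrsim1$ whenever $1/C_0\le w|\xi|\le1$. Therefore,
\begin{equation}\label{eq:G}
w^a\Bigl(\int_{1/C_0\le w|\xi|\le1}|\cF u|^2\,\mathrm d\xi\Bigr)^{1/2}\lesssim G(w)\lesssim N_{3,a}(w).
\end{equation}

\begin{lemma}\label{lm:key}
Let $H$ have order $a$, and let $w$ be small.
Put $K=\lfloor h/(4w)\rfloor$.
For $\theta_0\in\Theta/2$, let $x_k$ be the translate of $u_{\theta_0}$ by $kw$ along an axis that attains $G(w)$.
For each $\delta>0$, there are noise vectors with $\|n_k\|\le\delta$ such that every $\rho$-CNC regularizer with $\rho\le1/2$ satisfies
\begin{equation}\label{eq:key}
\delta\,G(w)\lesssim\bar e\,\bigl(N_{2,2a}(w)+\delta w^a\bigr)+\rho\,N_{1,a}(w)^2 .
\end{equation}
Here, $\bar e$ is the average error of any solutions for the data $Hx_k+n_k$, $-K<k\le K$.
\end{lemma}
\begin{proof}
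For small $w$, we have $K\ge3$ and $x_k\in S$ for $|k|\le K+3$.
We may assume that $G=G(w)>0$.
Write $\Delta z_k=z_{k+1}-2z_k+z_{k-1}$ and apply Lemma~\ref{lm:chain} with
\[
c_k=(1-|k|/K)_+,\qquad n_k=-\frac{\delta}{2G}H\Delta^2x_k .
\]
A fourth difference is a difference of two third differences, so that $\|n_k\|\le\delta$.
The Fourier symbol of $\Delta$ is $-|e^{\mathrm iw\xi_i}-1|^2$, which gives
\[
-\ip{Dn_k}{HDx_k}=\frac\delta{2G}\int m\,|e^{\mathrm iw\xi_i}-1|^6|\cF u|^2\,\mathrm d\xi=\frac{\delta G}2 .
\]
Since $a<1$, we have $|e^{\mathrm iw\xi_i}-1|\lesssim w^a\jb^a$. Hence,
\[
\|H^*n_k\|\lesssim\frac\delta G\|D_{w,i}^4u\|_{(-2a)}\lesssim\frac\delta G\,w^a\|D_{w,i}^3u\|_{(-a)}\lesssim\delta w^a ,
\]
and the same bound holds for $\|H^*Ln_k\|$.
Next, $Lx_k=c_k\Delta x_k+(c_k-c_{k-1})Dx_{k-1}$, where $|c_k-c_{k-1}|\lesssim w\le\min(1,w\jb)$.
Thus $\|H^*HLx_k\|\lesssim N_{2,2a}(w)$.
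Finally, $\|HDx_k\|\lesssim N_{1,a}(w)$ and $\sum_kc_k=K$.
Division of \eqref{eq:chain} by $K$ gives \eqref{eq:key}.
\end{proof}

\subsection{Comparison with Quadratic Smoothing}
The first step is a standard estimate for second-order Tikhonov regularization.

\begin{lemma}\label{lm:tik}
Let $H$ have order $a$, and let $u\in B^s_{2,\infty}$ with $0<s<2-a$.
For small $\delta$ and a suitable $\lambda=\lambda(\delta)$, the regularizer $R=\lambda\|\cdot\|_{(2)}^2$ satisfies $\err(R,\delta)\lesssim\delta^{s/(s+a)}$.
\end{lemma}
\begin{proof}
Put $w=\delta^{1/(s+a)}$ and $\lambda=w^{4+2a}$.
Let $z\in\cX$ be the convolution of $x\in S$ with a smooth, even, compactly supported mollifier of width $w$.
By \eqref{eq:B},
\[
\|z-x\|+w^2\|z\|_{(2)}\lesssim N_{2,0}(w)\lesssim w^s,\qquad\|H(z-x)\|\lesssim N_{2,a}(w)\lesssim\delta .
\]
The minimizer exists by strong convexity and lower semicontinuity, and $\cJ(\hat x)\le\cJ(z)\lesssim\delta^2$.
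Thus $v=\hat x-z$ satisfies $\|v\|_{(-a)}\lesssim\delta$ and $\|v\|_{(2)}\lesssim w^{s-2}$.
Splitting the frequencies at $\jb=1/w$ gives $\|v\|\le w^{-a}\|v\|_{(-a)}+w^2\|v\|_{(2)}\lesssim w^s$.
\end{proof}

\begin{theorem}\label{thm:converse}
Let $H$ have order $a\in(0,1)$, let $0<\mu<\frac{2-2a}{2-a}$, and put $s=a\mu/(1-\mu)$.
On the translates of $u$, the following are equivalent as $\delta\to0$:
\begin{enumerate}
\item $\cE_0(\delta)=O(\delta^\mu)$;
\item $u\in B^s_{2,\infty}$;
\item the quadratic regularizers $\lambda(\delta)\|\cdot\|_{(2)}^2$ have error $O(\delta^\mu)$ for suitable weights.
\end{enumerate}
For CT, this covers all exponents $0<\mu<2/3$.
\end{theorem}
\begin{proof}
The condition on $\mu$ says that $s+2a<2$.
Lemma~\ref{lm:tik} shows that ii) implies iii), and iii) clearly implies i).

Assume i), and let $\beta\in[0,s]$ be such that $T_\beta<\infty$.
For small $w$ with $G(w)>0$, we apply \eqref{eq:key} with $\rho=0$ and $\delta=G(w)$, which tends to zero with $w$.
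We can choose the regularizer so that $\bar e\lesssim G(w)^\mu$.
With \eqref{eq:B} and \eqref{eq:G}, this gives
\[
G(w)^{2-\mu}\lesssim N_{2,2a}(w)+w^aN_{3,a}(w)\lesssim T_\beta\,w^{\beta+2a},
\]
with constants independent of $\beta$. The bound is trivial if $G(w)=0$.
For $w=2^{-j-1}$ and large $j$, \eqref{eq:G} gives $t_j\lesssim2^{aj}G(w)$.
The finitely many remaining $t_j$ are at most $\|u\|$. Consequently,
\[
T_{\beta'}\le C\bigl(1+T_\beta^{1/(2-\mu)}\bigr),\qquad\beta'=\frac{\beta+a\mu}{2-\mu},
\]
where $C$ does not depend on $\beta$.
Starting from $\beta_0=0$, with $T_0\le\|u\|$, the iterates $\beta_r$ increase to the fixed point $s$.
Since $1/(2-\mu)<1$, the numbers $T_{\beta_r}$ stay bounded.
Passing to the limit for each $j$ gives $T_s<\infty$.
\end{proof}

\subsection{The Gain from Weak Convexity}
We say that $u$ has \emph{exact smoothness} $s>0$ if $\int_{|\xi|\ge r}|\cF u|^2\,\mathrm d\xi\asymp r^{-2s}$ for $r\ge1$.
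By the asymptotics of Bessel functions, this holds for $u(t)=(1-|t|^2)^{s-1/2}\mathbf 1_{|t|<1}$.
In the plane, $s=1/2$ gives a disk and $s=1$ gives a hemispherical bump.
When $s+a>1$, the position of $u$ can be found to accuracy $\delta$, as is familiar from change-point problems \cite{Neumann}.
The next theorem describes how much of this accuracy a regularizer can use.

\begin{theorem}\label{thm:translates}
Let $H$ have order $a\in(0,1)$, and let $u$ have exact smoothness $s\in(1-a,2-a)$.
If $s\ne1$ and $s+2a\ne2$, then, for all small $\delta$ and all $\rho\in[0,1]$,
\begin{equation}\label{eq:phase}
\cE_\rho(\delta)\asymp\delta^{\min(s,1)}+\min\Bigl\{\delta^{\frac s{s+a}},\ \delta^{\frac s{2-a}},\ (\delta/\rho)^{\frac s{2-s-a}}\Bigr\}.
\end{equation}
In the two excluded cases, each of the two inequalities holds up to a factor $\sqrt{\log(1/\delta)}$.
\end{theorem}
\begin{proof}
Since $\cF u$ is analytic and nonzero, it vanishes on no open set.
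The low frequencies thus give $\|H(u_\theta-u_{\theta'})\|\gtrsim|\theta-\theta'|$.
Together with \eqref{eq:B} and $s+a>1$, this yields
\begin{equation}\label{eq:bilip}
\|H(u_\theta-u_{\theta'})\|\asymp|\theta-\theta'|,\qquad N_{1,a}(w)\lesssim w .
\end{equation}
For large $C_0$ and small $w$, exact smoothness shows that the integral in \eqref{eq:G} is $\gtrsim w^{2s}$.
Hence $G(w)\gtrsim w^{s+a}$ and, in the same way, $\max_i\|D_{w,i}u\|\gtrsim w^s$.

\emph{Lower bound.}
By these estimates and $\|H\|\le1$, there are two translates whose measurements differ by at most $\delta$ and whose distance is $\gtrsim\delta^{\min(s,1)}$.
This gives the first term of \eqref{eq:phase}.
That term dominates if $\rho>1/2$, because $2-s-a<1$.
For $\rho\le1/2$, Lemma~\ref{lm:key} gives
\[
\delta w^{s+a}\lesssim\bar e\,(w^{s+2a}+w^2+\delta w^a)+\rho w^2 .
\]
Choose $w=c\min\{\delta^{1/(s+a)},\delta^{1/(2-a)},(\delta/\rho)^{1/(2-s-a)}\}$ with a small constant $c$.
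Then $\rho w^2\le c^{2-s-a}\delta w^{s+a}$ can be absorbed on the left, and $w^{s+2a}+w^2\le2\delta w^a$.
Therefore,
\begin{equation}\label{eq:transbound}
\bar e\gtrsim w^s ,
\end{equation}
which is the second term.

\emph{Upper bound.}
We analyze $R_\gamma$ for $\gamma\in[\delta,1]$.
Let $\|y-Hu_\theta\|\le\delta$, and let $\nu$ minimize \eqref{eq:Phi}.
View $\nu$ as a measure on $\Theta$, with mean $\bar\theta$ and variance $w^2=\int|\theta'-\bar\theta|^2\,\mathrm d\nu(\theta')$.
Let $\hat x$ be the corresponding reconstruction, and put $r=\hat x-u_{\bar\theta}$ and $q=H\hat x-y$.
We have $\|q\|^2+\gamma V(\nu)\le\delta^2$, and $V(\nu)\gtrsim w^2$ by \eqref{eq:bilip}.
In particular, $w\lesssim\sqrt\delta$.
Taylor's formula gives $|\cF r|\le\min(2,w^2|\xi|^2/2)\,|\cF u|$, so that
\[
\|r\|\lesssim w^s,\qquad\|Hr\|\lesssim w^{s+a}.
\]
The derivative of $\Phi_y$ at $\nu$ toward the Dirac measure at $u_{\bar\theta}$ is nonnegative.
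It equals $-\ip q{Hr}+\frac\gamma2(\|Hr\|^2-V(\nu))$. Thus,
\[
\gamma w^2\lesssim\delta w^{s+a}+\gamma w^{2(s+a)} .
\]
As $s+a>1$ and $w$ is small, the last term can be absorbed, which leaves $w\lesssim(\delta/\gamma)^{1/(2-s-a)}$.

By \eqref{eq:bilip}, we also have $|\bar\theta-\theta|\lesssim\delta+w^{s+a}$.
By \eqref{eq:B},
\[
\|u_{\bar\theta}-u_\theta\|\lesssim(\delta+w^{s+a})^{\min(s,1)}\lesssim\delta^{\min(s,1)}+w^s .
\]
Altogether,
\[
\err(R_\gamma,\delta)\lesssim\delta^{\min(s,1)}+(\delta/\gamma)^{s/(2-s-a)} .
\]
The choice $\gamma=\rho$ gives the third entry of the minimum in \eqref{eq:phase}, which matters only if $\rho\ge\delta$.
The choice $\gamma=\delta^{s/(2-a)}$ in Proposition~\ref{pr:upper}~ii) gives the second entry.
Lemma~\ref{lm:tik} gives the first.

\emph{Borderline cases.}
If $s+2a=2$, the estimate of $N_{2,2a}$ in the lower bound carries the logarithm from \eqref{eq:B}.
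If $s=1$, the term $\delta$ in the bound on $\|u_{\bar\theta}-u_\theta\|$ carries it.
Nothing else changes.
\end{proof}

In the whole range of Theorem~\ref{thm:translates}, both $s/(s+a)$ and $s/(2-a)$ are smaller than $\min(s,1)$.
Every convex regularizer thus loses a power of $\delta$, see Table~\ref{tab:rates}.
The disk in planar CT has $s+a=1$ and lies just outside this range.

\begin{table}[t]
\caption{Best rates on the translates of $(1-|t|^2)^{s-1/2}\mathbf 1_{|t|<1}$, up to logarithms.}
\label{tab:rates}
\centering
\begin{tabular}{llcc}
\toprule
Operator & Image & Convex & Fixed $\rho>0$\\
\midrule
Blur of order $3/4$ & disk ($s=1/2$) & $\delta^{2/5}$ & $\delta^{1/2}$\\
CT & $s=3/4$ & $\delta^{3/5}$ & $\delta^{3/4}$\\
CT & hemispherical bump ($s=1$) & $\delta^{2/3}$ & $\delta$\\
CT & $s=5/4$ & $\delta^{5/6}$ & $\delta$\\
\bottomrule
\end{tabular}
\end{table}

\section{Extension to Gaussian Noise}\label{sec:gauss}
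Let $y=Hx+\sigma g$, where $g$ is standard Gaussian white noise on $\cY$.
In this section, every regularizer is $+\infty$ outside some subspace $U$ of finite but arbitrary dimension.
The solutions of \eqref{eq:var} then depend on $g$ only through its projection onto $HU$, by which we replace it.
We consider regularizers for which solutions exist almost surely, fix any measurable selection $\hat x(y)$, and call $(\E\|\hat x(y)-x\|^2)^{1/2}$ the \emph{risk} at $x$.

\begin{theorem}\label{thm:gauss}
The following statements hold, with ii) and iii) for small $\sigma$.
\begin{enumerate}
\item Let $S$ be an $\omega$-stable model of radius $M$.
Suppose that $HS$ is covered by the balls of radius $\sigma$ around $N$ distinct points $Hx^1,\dots,Hx^N$ with $x^j\in S$.
Put $\delta=\sigma(1+\sqrt{2\log N})$.
For $\gamma\in(0,1]$, some $\gamma$-CNC regularizer has risk at most $3\omega(2\delta/\sqrt\gamma)$ on $S$.
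For $\gamma\in(0,1)$, some convex regularizer has risk at most $3\omega(2\delta/\sqrt\gamma)+\gamma M$ on $S$.
\item On the model of Theorem~\ref{thm:main}, every $\rho$-CNC regularizer has worst-case risk $\gtrsim E_\alpha(\sigma,\rho)$.
\item In the setting of Theorem~\ref{thm:translates}, let $x=u_\theta$ with $\theta$ uniform on $\Theta$.
Every convex regularizer has average risk $\gtrsim\min\{\sigma^{s/(s+a)},\sigma^{s/(2-a)}\}$.
This bound is divided by $\sqrt{\log(1/\sigma)}$ if $s+2a=2$.
\end{enumerate}
\end{theorem}
\begin{proof}
For i), let $U$ be the span of the $x^j$.
We transport the law of $g$ to the uniform measure on the $Hx^j$ by the gradient of a convex function \cite{McCann}.
This gives numbers $b_j$ such that each of the closed convex cells
\[
C_i=\bigl\{p\in HU:\ b_i-\ip p{Hx^i}\le b_j-\ip p{Hx^j}\text{ for all }j\bigr\}
\]
has Gaussian measure $1/N$.
Talagrand's inequality \cite{Talagrand} bounds the squared Wasserstein distance to the standard Gaussian by twice the relative entropy.
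Applied to the Gaussian conditioned on $C_i$, it yields $\E\operatorname{dist}(g,C_i)^2\le2\log N$.

Let $R(z)$ be the minimum of $\frac\gamma2V(\nu)+\sigma\sum_j\nu_jb_j$ over the probability measures $\nu$ on $\{x^1,\dots,x^N\}$ with mean $z$.
This regularizer is $\gamma$-CNC.
Given $x\in S$, choose $i$ with $\|H(x-x^i)\|\le\sigma$.
Let $p$ be the projection of $g$ onto $C_i$, and put $y'=y-\sigma p$.
Up to a constant, the objective in terms of $\nu$ is
\[
\Phi_{y'}(\nu)+\sigma\sum_j\nu_j\bigl(b_j-\ip p{Hx^j}\bigr).
\]
The Dirac measure at $x^i$ minimizes the sum over $j$.
Every minimizer of the objective thus satisfies $\Phi_{y'}(\nu)\le\delta_g^2/2$, where $\delta_g=\|y'-Hx^i\|$ and $\E\delta_g^2\le\delta^2$.
As in Proposition~\ref{pr:upper}, $\|\hat x-x\|\le\omega(2\delta_g/\sqrt\gamma)+\omega(\sigma)$.
By concavity, this is at most $(2+\delta_g/\delta)\,\omega(2\delta/\sqrt\gamma)$, which proves the first claim.
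Lemma~\ref{lm:scale} gives the second.

For ii) and iii), take the images $x_k$ and the noise vectors $n_k$ of the deterministic lower bounds with $\delta=\sigma$.
They do not depend on the regularizer.
For fixed $g$, the regularizer $R-\sigma\ip g{H\cdot}$ is again $\rho$-CNC, and $\hat x(Hx_k+n_k+\sigma g)$ is a solution for it with data $Hx_k+n_k$.
The lower bounds on average errors, namely Step~2 of Theorem~\ref{thm:main}, \eqref{eq:ringbound}, and \eqref{eq:transbound}, therefore hold for almost every $g$.
The likelihood ratio of the shift by $n_k$ has second moment at most $e^{\|n_k\|^2/\sigma^2}\le e$.
By the Cauchy--Schwarz inequality,
\[
\E\|\hat x(Hx_k+n_k+\sigma g)-x_k\|\le\sqrt e\,\bigl(\E\|\hat x(Hx_k+\sigma g)-x_k\|^2\bigr)^{1/2}.
\]
Averaging over $k$ proves ii).
For iii), we also average over $\theta_0$ uniform on $\Theta/2$ in Lemma~\ref{lm:key}.
The position of each $x_k$ then has a density of at most $2^d$ with respect to the uniform law on $\Theta$.
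\end{proof}

By Lemma~\ref{lm:graph} and \eqref{eq:bilip}, both models in ii) and iii) allow $\log N\lesssim\log(1/\sigma)$.
The law \eqref{eq:law} therefore holds under white noise up to logarithms.
On the translates, i) with a fixed $\gamma$ gives the rate $\sigma^{\min(s,1)}$ up to logarithms, so that the polynomial gap persists.

\section{Conclusion}\label{sec:conclusion}
For compact operators of infinite rank with bounded ratios of consecutive singular values, convexity lowers the worst-case H\"older exponent from $\alpha$ to $2\alpha/(2+\alpha)$.
No choice of architecture or training avoids this loss, and a polynomial loss already occurs in CT for the translates of a simple image.
Any fixed amount of weak convexity removes it, while the objective stays convex.
By Remark~\ref{rk:nonexp}, the obstruction is non-expansiveness, the property that \cite{GNU} singled out in the context of denoising.

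The lower bounds concern reconstructions with the least-squares data term.
As Lemma~\ref{lm:scale} shows, they can be evaded by rescaling the output, which is a CNC method in another form.
The optimal regularizers depend on the operator and on the model, and we make no claim about the cost of learning or evaluating them.
It remains open whether a ridge regularizer trained on denoising alone can attain the same rates.

\end{document}
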